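# On the Łojasiewicz Exponent in Personalized Federated Learning: Clients, Weights, and Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized federated learning (PFL) with Moreau envelopes trains one model per client together with a global model. The ADMM method FLAME solves this problem at a rate governed by a Kurdyka–Łojasiewicz (KŁ) exponent $1-1/N$. However, its analysis leaves the order $N$ undetermined. We study $N$ for $m$ clients whose losses are, near the limit, polynomials of degree $D$ in $n$ parameters. Without personalization, the worst order is $D^{\Theta(n)}$ for every $m$. We prove that with personalization and generic aggregation weights it is $D^{\Theta(n\min\{m,n\})}$: it grows exponentially with the number of clients and then saturates. For equal weights, the same formula holds when $m\le n$, but saturation fails, since quartic losses in fixed dimension reach order $\Omega(m^{n-4})$. Our equal-weight instances satisfy the assumptions made for FLAME, have a unique stationary point, and have a strongly convex pooled loss. We show that FLAME attains the corresponding sublinear rate on them.

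**Index Terms.** Federated learning, personalization, ADMM, Moreau envelope, KŁ exponent, lower bounds.

## I. Introduction

Federated learning (FL) fits one model to data held by many clients [2]. When the data are heterogeneous, a common remedy is to give each client its own model and tie it to a global model by a quadratic penalty. This replaces each local loss by its Moreau envelope [3].

Zhu et al. [1] solve the resulting problem by an alternating direction method of multipliers (ADMM), called FLAME. Their strongest guarantee [1, Theorem 4] depends on the KŁ exponent $\tau=1-1/N$ at the limit. The rate is linear for $N=2$, and the objective gap after $t$ rounds is $O(t^{-N/(N-2)})$ for $N>2$. In such analyses, the distance to the limit is $O(t^{-1/(N-2)})$ [6].

However, this guarantee does not say how large $N$ can be. In ordinary FL, an average of polynomials of degree $D$ is again such a polynomial, so the number of clients plays no role. An average of Moreau envelopes is an algebraic function whose complexity grows with every client. General estimates [8] give only $N\le D^{O(mn)}$. They ignore the fact that clients interact through just $n$ shared coordinates, so one might hope to recover $D^{O(n)}$.

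We show how much of this loss is real. The results are collected in Table I.

**Table I.** Worst-case order $N$. Corollary 1 gives the parameter ranges.

| Problem | Order | Source |
|---|---|---|
| FL, any weights | $D^{\Theta(n)}$ | [8], [10] |
| PFL, any weights | at most $D^{O(mn)}$ | [8] |
| PFL, equal weights, $m\le n$ | $D^{\Theta(mn)}$ | this paper |
| PFL, equal weights, fixed $n$, $D=4$ | $\Omega(m^{n-4})$ | this paper |
| PFL, generic weights | $D^{\Theta(n\min\{m,n\})}$ | this paper |

We make four contributions:

- We construct equal-weight instances with a strongly convex pooled loss and a personalized order of $D^{\Omega(n\min\{m,n\})}$. A variant keeps this order on an open set of weights.
- We prove a matching upper bound for almost all weights. It covers saddle points and nonisolated stationary points.
- We show that equal weights are exceptional, because their order is unbounded in $m$ even when $n$ and $D$ are fixed.
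- We prove that FLAME is as slow as the order predicts.

Section II discusses earlier work, and Section III fixes notation. Section IV describes the hard instances, Section V states the theorems, and Section VI concludes. The proofs are in the appendices.

## II. Related Work

We first review rates for PFL, then results on KŁ exponents, and finally the tools that we borrow.

**Rates for PFL and ADMM.** Dinh et al. [3] analyze a gradient method for the Moreau envelope formulation. Hanzely et al. [4] give matching communication bounds for strongly convex losses. Nonconvex ADMM is analyzed through descent of the augmented Lagrangian in [1], [5], [7]. These works do not estimate the KŁ exponent of nonconvex PFL.

**Effective exponents.** D'Acunto and Kurdyka [8] bound the exponent of an arbitrary polynomial. Gwoździewicz [9] and Kollár [10] treat isolated zeros. Basu and Mohammad-Nezhad [11] give semialgebraic bounds that do not depend on the number of defining polynomials. Their bounds do depend on the degree and the number of variables. In PFL, one of these grows with $m$, according to whether the personalized models are eliminated or kept.

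**Calculus and genericity.** Li and Pong [12] and Yu et al. [13] transfer exponents through operations such as Moreau envelopes and partial minimization. Josz and Ouyang [14] use composition and symmetry, and Elhishi et al. [15] treat deep matrix factorization. Our difficulty is cancellation between many envelopes of the same variable. Generic linear perturbations remove degeneracy altogether [16], but they also break symmetries and move minimizers shared by all clients. Changing the weights preserves both.

**Borrowed tools.** Chains of the form $\sum_j(x_{j+1}-x_j^d)^2$ are classical examples of large order [10]. Adding a squared gradient to turn a saddle point into a minimizer follows Di Pillo and Grippo [17]. Reading Łojasiewicz exponents from a normalized blow-up is due to Lejeune-Jalabert and Teissier [19]. Ein and Lazarsfeld [20] bound the multiplicities of such blow-ups by degrees. Our new step in the upper bound is to compute each relevant multiplicity from at most $2n$ clients.

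***Remarks.*** To our knowledge, 1) the best previous upper bound for PFL is exponential in $m$; 2) no lower bound growing with $m$ was known; and 3) the effect of the weights on the exponent has not been studied.

## III. Preliminaries

### A. Notations

There are $m$ clients with losses $f_i:\mathbb R^n\to\mathbb R$ and positive weights $\alpha_i$ summing to one. We write $\Theta=(\theta_i)$ for the personalized models and $w$ for the global model. Norms are Euclidean or spectral. A function $h$ has *curvature in* $[a,b]$ if $h-\frac a2\|\cdot\|^2$ and $\frac b2\|\cdot\|^2-h$ are convex. Constants $c,C>0$ may depend on the instance.

### B. Personalized Federated Learning

Ordinary FL minimizes the *pooled loss* $\sum_i\alpha_if_i$. For $\lambda>0$, PFL minimizes

$$f(\Theta,w)=\sum_{i=1}^m\alpha_i\Big(f_i(\theta_i)+\frac\lambda2\|\theta_i-w\|^2\Big).\tag{1}$$

Minimizing over $\Theta$ gives $\Phi(w)=\sum_i\alpha_iF_i(w)$, where $F_i$ is the Moreau envelope of $f_i$.

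### C. FLAME

FLAME uses copies $W=(w_i)$, multipliers $\Pi=(\pi_i)$, and the augmented Lagrangian

$$\mathcal L=\sum_i\Big[\alpha_if_i(\theta_i)+\frac{\alpha_i\lambda}2\|\theta_i-w_i\|^2+\langle\pi_i,w_i-w\rangle+\frac\rho2\|w_i-w\|^2\Big].$$

In round $t$, each selected client minimizes $\mathcal L$ over $\theta_i$ and then over $w_i$, and sets $\pi_i^{t+1}=\pi_i^t+\rho(w_i^{t+1}-w^t)$. The server then minimizes $\mathcal L$ over $w$. We take all these minimizations to be exact.

An *initialization* is a choice of $(\Theta^0,W^0)$. As in [1], we set $\pi_i^0=\lambda\alpha_i(\theta_i^0-w_i^0)$ and obtain $w^0$ from the server step.

### D. Łojasiewicz Order

**Definition 1 (Order).** Let $h$ be analytic near a critical point $z^*$. Its *order* at $z^*$ is the infimum of all $N\ge2$ such that, for some $C$ and all $z$ near $z^*$,

$$|h(z)-h(z^*)|^{1-1/N}\le C\|\nabla h(z)\|.$$

By [8], a polynomial of degree at most $D\ge2$ in $M$ variables has order at most

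$$D(3D-3)^{M-1}.\tag{2}$$

**Proposition 1 (Elimination).** *Let $h(u,v)$ be analytic near a critical point at which $\nabla^2_{vv}h$ is invertible. Let $v(u)$ be the local solution of $\nabla_vh=0$. Then $h$ and its critical value $\bar h(u)=h(u,v(u))$ have the same order.*

**Definition 2 (Regular point).** A stationary point of (1) is *regular of degree $D$* if each $f_i$ agrees near $\theta_i^*$ with a polynomial of degree at most $D$, and each $\nabla^2f_i(\theta_i^*)+\lambda I$ is invertible.

Invertibility is automatic when the losses are $L$-smooth with $L<\lambda$. At a general regular point, $F_i$ denotes the *local envelope*, obtained by eliminating $\theta_i$ as in Proposition 1.

At a regular point, the Hessian of $\mathcal L$ in $(\Theta,W,\Pi)$ is also invertible, and eliminating these variables gives $\Phi$. Hence $f$, $\Phi$ and $\mathcal L$ have the same order, for every $\rho$.

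## IV. Proposed Hard Instances

In this section and the appendices, we divide the losses, the multipliers and $\rho$ by $\lambda$, so that $\lambda=1$.

### A. Problem Formulation

Split the global model as $w=(x,y)$ with $x\in\mathbb R^\ell$. We want $\Phi(x,0)$ to equal, up to scaling, the chain

$$V(x)=\sum_{j=1}^{\ell}\big(x_{j+1}-\sigma(x_j)\big)^2,\qquad x_{\ell+1}:=0,\tag{3}$$

where $\sigma$ vanishes to a high order $P$. This chain has order at least $2P^\ell$. We obtain $P=kd^q$ from two sources. The factor $k$ comes from cancellation between clients. The factor $d^q$ comes from repeated powering inside each client's copy of $y$.

### B. Splitting a Link Among Clients

**Lemma 1 (Splitting).** *Let $d\ge2$, $k\ge1$ and $q\ge0$ be integers, and let $P=kd^q$. There are an analytic function $\sigma(x)=x^P+O(x^{P+1})$ and polynomials $\Lambda_1,\dots,\Lambda_k$ in $(x,x',v)\in\mathbb R^2\times\mathbb R^{2q+2}$ with the following properties.*

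*a) Each $\Lambda_i$ has degree at most $d+1$, has no constant or linear terms, and has invertible $\nabla_{vv}^2\Lambda_i(0)$.*

*b) The critical values of the $\Lambda_i$ in $v$ sum to $(x'-\sigma(x))^2$ near the origin.*

### C. Realizing a Critical Value on One Client

**Lemma 2 (Realization).** *Let $\Lambda(x,v)$ on $\mathbb R^a\times\mathbb R^e$ have the properties in Lemma 1a), and let $\varphi(x)$ be its critical value in $v$. For every small $\delta>0$, there is a polynomial $\psi(\xi,s)$ on $\mathbb R^a\times\mathbb R^{a+e}$ of degree at most $2d$ such that*

$$\nabla\psi(0)=0,\qquad\nabla^2\psi(0)=\operatorname{diag}(0,I)+O(\delta),$$

*and, for small $x$,*

$$\min_{(\xi,s)\text{ near }0}\ \psi(\xi,s)+\tfrac12\|\xi-x\|^2=\varphi(\delta x).\tag{4}$$

The loss $\psi(\xi,s)-\frac12\|s\|^2$ therefore has Hessian $O(\delta)$ at the origin, and its local envelope satisfies $F(x,0)=\varphi(\delta x)$.

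### D. Keeping the Clients Separate

All clients use the same coordinates $y$ for different computations. This works as long as the global model stays at $y=0$. With equal weights, we pair each client with its reflection under $y\mapsto-y$, so that their pulls on the global model cancel. With unequal weights, one extra global coordinate per pair rescales the two pulls until they cancel.

## V. Theoretical Analysis

### A. Main Assumptions

**Assumption 1.** Each $f_i$ is nonnegative, semialgebraic, coercive and $L$-smooth, with $L<\lambda$.

**Assumption 2.** The weights are equal, and $r:=m\rho/\lambda$ satisfies

$$\frac{2}{r(1+r)}+\frac{2\lambda}{r(\lambda-L)}<1.\tag{5}$$

Assumption 1 implies Assumptions 1–3 of [1]. Condition (5) covers every penalty admitted by [1, Lemma 1]. Indeed, the first condition of that lemma says that the first term of (5) is below $\rho/(1+\rho)$. Its first and third conditions together give $\lambda>L$ and bound the second term by $1/(1+\rho)$.

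### B. Lower Bounds

Let $d\ge2$, $k,\ell\ge1$ and $q\ge0$ be integers.

**Theorem 1 (Equal weights).** *Let $0<L<\lambda$, and suppose that*

$$kd^q\ge2,\qquad m\ge2k\ell+2,\qquad n\ge\ell+2q+4.$$

*There are losses satisfying Assumption 1 for which, with $\alpha_i=1/m$, the following hold.*

*a) The pooled loss is strongly convex.*

*b) The origin is the only stationary point of (1). It is the global minimizer and is regular of degree $2d$.*

*c) Its order is at least $2(kd^q)^\ell$.*

Thus personalization can turn a problem of order 2 into one of arbitrarily large order, with the degree and dimension fixed. The next theorem shows that the factor $d^{q\ell}$ does not depend on an exact balance of the weights.

**Theorem 2 (An open set of weights).** *Suppose that $q\ge1$, $m\ge2\ell+1$ and $n\ge2\ell+2q+4$. There are polynomial losses of degree at most $4d$ such that, for every $\alpha$ near the equal weights, (1) has a regular strict local minimizer of order at least $2d^{q\ell}$.*

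### C. Upper Bound

**Theorem 3 (Generic weights).** *Fix $\lambda>0$ and polynomial losses of degree at most $D\ge2$. For almost every weight vector, every regular stationary point of (1) has order at most*

$$(3D)^{2n\min\{m,n\}}.$$

The theorem also covers regular points of losses with finitely many polynomial pieces, by applying it to each choice of pieces. Its conclusion holds almost surely after any random perturbation of the weights that has a density, however small.

Let $N_{\rm eq}$ be the largest order of a regular point of degree $D$ under equal weights. Let $N_{\rm gen}$ be the smallest bound, depending only on $(m,n,D)$, for which Theorem 3 is true.

**Corollary 1.** *a) For $m\ge4$, $n\ge16$ and $D\ge8$,*

$$D^{\,n\min\{m,n\}/240}\le N_{\rm gen}\le(3D)^{2n\min\{m,n\}}.$$

*The same lower bound holds for $N_{\rm eq}$. If also $m\le n$, then $N_{\rm eq}=D^{\Theta(mn)}$.*

*b) For $D=4$, $n\ge5$ and $m\ge4n-14$,*

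$$N_{\rm eq}\ge2\Big\lfloor\frac{m-2}{2n-8}\Big\rfloor^{\,n-4}.$$

By part a), Theorem 3 is optimal up to a constant factor in the exponent. By part b), its restriction to almost every weight vector cannot be removed.

### D. Convergence Rate

A large order alone only weakens an upper bound on the rate. We now show that it slows down the algorithm.

**Theorem 4.** *Take the instance of Theorem 1, with order $N$ and minimum value $f^*$. Let Assumption 2 hold.*

*a) For every small $\varepsilon>0$, there is an initialization within $O(\varepsilon)$ of the solution from which FLAME needs at least $c\,\varepsilon^{-(N-2)}$ rounds to reach $\|w^t\|\le\varepsilon$. This holds for every selection of clients.*

*b) Under full participation, there is a nonempty open set of initializations from each of which, for some $c>0$ and all $t\ge1$,*

$$\|w^t\|\ge c\,t^{-1/(N-2)},\qquad\mathcal L^t-f^*\ge c\,t^{-N/(N-2)}.$$

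Since $N/(N-2)=1/(2\tau-1)$, the exponent in [1, Theorem 4c)] is attained. For example, with five parameters, 100 clients and locally quartic losses, the global model can converge no faster than $t^{-1/96}$. Gradient descent on the pooled loss of the same instance converges linearly.

## VI. Conclusion and Future Work

We determined the worst-case Łojasiewicz order of PFL, up to a constant factor in its logarithm, for generic weights and for equal weights with $m\le n$. We also showed that FLAME attains the rate given by the order on our equal-weight instances. The instances are synthetic, so they limit general guarantees and do not predict behavior on a particular dataset.

One case remains open. For equal weights and fixed $n$, our lower bound is polynomial in $m$, whereas (2) is exponential. We do not know whether a polynomial upper bound holds.

## References

[1] S. Zhu, J. Zeng, S. Wang, Y. Sun, X. Li, Y. Yao, and Z. Peng. On ADMM in heterogeneous federated learning: Personalization, robustness, and fairness. arXiv:2407.16397, 2024.

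[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

[3] C. T. Dinh, N. H. Tran, and T. D. Nguyen. Personalized federated learning with Moreau envelopes. *NeurIPS*, 2020.

[4] F. Hanzely, S. Hanzely, S. Horváth, and P. Richtárik. Lower bounds and optimal algorithms for personalized federated learning. *NeurIPS*, 2020.

[5] S. Zhou and G. Y. Li. Federated learning via inexact ADMM. *IEEE Trans. Pattern Anal. Mach. Intell.*, 45, 2023.

[6] H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.*, 116, 2009.

[7] Y. Wang, W. Yin, and J. Zeng. Global convergence of ADMM in nonconvex nonsmooth optimization. *J. Sci. Comput.*, 78, 2019.

[8] D. D'Acunto and K. Kurdyka. Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials. *Ann. Polon. Math.*, 87, 2005.

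[9] J. Gwoździewicz. The Łojasiewicz exponent of an analytic function at an isolated zero. *Comment. Math. Helv.*, 74, 1999.

[10] J. Kollár. An effective Łojasiewicz inequality for real polynomials. *Period. Math. Hungar.*, 38, 1999.

[11] S. Basu and A. Mohammad-Nezhad. Improved effective Łojasiewicz inequality and applications. *Forum Math. Sigma*, 12, 2024.

[12] G. Li and T. K. Pong. Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods. *Found. Comput. Math.*, 18, 2018.

[13] P. Yu, G. Li, and T. K. Pong. Kurdyka–Łojasiewicz exponent via inf-projection. *Found. Comput. Math.*, 22, 2022.

[14] C. Josz and W. Ouyang. Computing Kurdyka–Łojasiewicz exponents via composition and symmetry. arXiv:2602.22553, 2026.

[15] A. Elhishi, C. Roux, and A. d'Aspremont. Sharp worst-case Kurdyka–Łojasiewicz exponents for deep matrix factorization. arXiv:2612.01289, 2026.

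[16] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.*, 26, 2016.

[17] G. Di Pillo and L. Grippo. A new class of augmented Lagrangians in nonlinear programming. *SIAM J. Control Optim.*, 17, 1979.

[18] J. Milnor. *Singular Points of Complex Hypersurfaces*. Princeton University Press, 1968.

[19] M. Lejeune-Jalabert and B. Teissier. Clôture intégrale des idéaux et équisingularité. *Ann. Fac. Sci. Toulouse Math.*, 17, 2008.

[20] L. Ein and R. Lazarsfeld. A geometric effective Nullstellensatz. *Invent. Math.*, 137, 1999.

[21] W. Fulton. *Intersection Theory*. Springer, 1984.

[22] H. Grauert and R. Remmert. *Coherent Analytic Sheaves*. Springer, 1984.

## Appendix A. Lower Bounds

### A. Some Useful Properties

*Proof of Proposition 1.* Put $e=\|v-v(u)\|$. Locally,

$$ce\le\|\nabla_vh\|\le Ce,\qquad\|\nabla_uh-\nabla\bar h\|\le Ce,\qquad|h-\bar h|\le Ce^2.$$

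Hence $\|\nabla h\|$ is comparable to $\|\nabla\bar h\|+e$. Since $e^{2(1-1/N)}\le e$ for $e\le1$ and $N\ge2$, the inequality of Definition 1 passes from $\bar h$ to $h$. For the converse, restrict to $v=v(u)$. ∎

**Proposition 2 (Inverse envelope).** *Let $F$ have curvature in $[a,b]$ with $b<1$, and set*

$$g(\theta)=\max_w\big\{F(w)-\tfrac12\|w-\theta\|^2\big\}.$$

*Then $g\ge F$, the Moreau envelope of $g$ is $F$, and $g$ has curvature in $[\frac a{1-a},\frac b{1-b}]$. If $F$ agrees near $0$ with the local envelope of a polynomial $p$ with $\nabla p(0)=0$, then $g=p$ near $0$.*

*Proof.* Taking $w=\theta$ gives $g\ge F$. The function $g+\frac12\|\cdot\|^2$ is the convex conjugate of $\frac12\|\cdot\|^2-F$. Biconjugation gives the envelope, and the duality between smoothness and strong convexity gives the curvature. For the last claim, $w=\theta+\nabla p(\theta)$ is a critical point of the strongly concave maximization, with value $p(\theta)$. ∎

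**Proposition 3 (Chains).** *Let $\sigma(x)=x^P+O(x^{P+1})$ be analytic, with $P\ge2$. Give the terms of (3) arbitrary positive coefficients. Then the origin is a strict local minimizer, and the Hessian in $(x_2,\dots,x_\ell)$ is positive definite. Eliminating these variables leaves $cx_1^N(1+o(1))$ with $c>0$ and $N\ge2P^\ell$. The order is $N$.*

*Proof.* At a zero near the origin, the last term forces $x_\ell=0$. The other terms then force $x_{\ell-1}=\dots=x_1=0$. The quadratic part is a positive combination of $x_2^2,\dots,x_\ell^2$, so elimination is minimization. It leaves an analytic function of $x_1$ that is positive for $x_1\ne0$.

On the curve $x_{j+1}=\sigma(x_j)$, $j<\ell$, only the last term survives, and it is $O(x_1^{2P^\ell})$. Hence $N\ge2P^\ell$. The function $cx_1^N(1+o(1))$ has order $N$, and Proposition 1 applies. ∎

### B. Proof of Lemma 1

For $1\le i\le k$, put

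$$u=x^{d^q},\qquad s_i=\frac u{1-iu},\qquad c_i=\prod_{l\ne i}\frac1{i-l},\qquad\sigma=\sum_ic_is_i.$$

The divided difference $\sum_ic_ii^j$ equals $0$ for $j<k-1$ and $1$ for $j=k-1$. Therefore $\sigma=u^k+O(u^{k+1})$.

Direct calculation gives $s_i-s_l=(i-l)s_is_l$ and $s_i=u+ius_i$. Hence

$$s_is_l=\frac{ius_i-lus_l}{i-l}\qquad(i\ne l).$$

Expanding the square and using this identity on the cross terms, we find quadratic forms $U_i$ with

$$(x'-\sigma(x))^2=\sum_{i=1}^kU_i(x',u,s_i).$$

Let $v=(u_1,\dots,u_q,s,\mu_0,\dots,\mu_q)$ and $u_0=x$. Define

$$\Lambda_i=U_i(x',u_q,s)+\mu_0(u_q+iu_qs-s)+\sum_{l=1}^q\mu_l(u_{l-1}^d-u_l).$$

This has degree at most $d+1$ and no constant or linear terms. Its Hessian in $v$ at the origin has the form $\begin{pmatrix}*&J^\top\\J&0\end{pmatrix}$. After reordering rows, $J$ is triangular with diagonal $-1$, so the Hessian is invertible. At a critical point, the equations for the $\mu_l$ give $u_q=u$ and $s=s_i$. The critical value is thus $U_i(x',u,s_i)$. ∎

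### C. Proof of Lemma 2

For $g\in\mathbb R^a$, let

$$K(\xi,g,v)=\Lambda(\delta(\xi+g),v)-\tfrac12\|g\|^2.$$

Its Hessian at the origin is $\operatorname{diag}(0,A)+O(\delta)$, where $A=\operatorname{diag}(-I,\nabla^2_{vv}\Lambda(0))$ is invertible. Fix $M$ with $A+MA^2\succ0$, and define

$$\psi(\xi,s)=K+\tfrac M2\|\nabla_{(g,v)}K\|^2\quad\text{evaluated at }(g,v)=(A+MA^2)^{-1/2}s.$$

The degree, gradient and Hessian are as claimed. In particular, the objective in (4) is strongly convex near the origin, so it suffices to exhibit a critical point there.

Let $v$ be the critical point of $\Lambda(\delta x,\cdot)$. Put $g=\delta(\nabla_x\Lambda)(\delta x,v)$ and $\xi=x-g$. At this point $\nabla_{(g,v)}K=0$, so the added square and its gradient vanish. Also $\nabla_\xi K=g=x-\xi$. The point is therefore critical, and its value is

$$\varphi(\delta x)-\tfrac12\|g\|^2+\tfrac12\|g\|^2=\varphi(\delta x).\qquad∎$$

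### D. Proof of Theorem 1

Put $h=L/16$. In this proof, $C$ does not depend on $\delta$.

*Local construction.* Split each link of (3) by Lemma 1, setting $x'=0$ in the last link. Realize each piece by Lemma 2, using at most $2q+4\le n-\ell$ coordinates of $y$. Take each resulting loss together with its reflection in $y$.

This gives $2k\ell$ local envelopes $\hat F_i$, which are analytic and semialgebraic. They vanish with their gradients at $0$, and their Hessians there are $O(\delta)$. The function

$$\Psi=\sum_i\hat F_i+\tfrac h2\|y\|^2$$

is even in $y$ and satisfies $\Psi(x,0)=2V(\delta x)$. For small $\delta$, its Hessian in $y$ is positive definite. So $\Psi$ has a strict local minimum at $0$, and eliminating $y$ leaves $2V(\delta x)$.

For small $R>0$, we claim that

$$\nabla\Psi(w)\ne-\gamma w\qquad\text{whenever }0<\|w\|\le R\text{ and }\gamma\ge0.\tag{6}$$

Otherwise, the curve selection lemma gives an analytic arc from the origin along which $\nabla\Psi$ is a nonpositive multiple of $w$. The norm increases at the start of this arc, so $\Psi$ does not increase. This contradicts strict minimality. The argument is from [18, §3].

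*Extension to the whole space.* Shrink $R$ so that $\|\nabla^2\hat F_i\|\le C\delta$ on the ball of radius $2R$. Fix a semialgebraic $C^2$ cutoff $\chi$ that equals $1$ on the unit ball and $0$ outside the ball of radius 2. The functions $\tilde F_i(w)=\chi(w/R)\hat F_i(w)$ satisfy

$$\|\nabla^2\tilde F_i\|\le C\delta,\qquad\|\nabla\tilde F_i(w)\|\le C\delta\|w\|$$

everywhere. Let $\Omega(w)=2h(\|w\|-R/2)_+^2$, which has curvature in $[0,4h]$. Assign the envelopes as follows:

- $2k\ell$ clients receive $\tilde F_i+\Omega$;
- one client receives $\frac h2\|w\|^2+\frac h2\|y\|^2+\Omega$;
- one client receives $-\frac h2\|w\|^2+\Omega$;
- any remaining clients receive $\Omega$.

For small $\delta$, all these functions are coercive and have curvature in $[-h,6h]$. Proposition 2 turns them into coercive, semialgebraic, $L$-smooth losses. Near $0$, these losses are polynomials of degree at most $2d$. Adding constants makes them nonnegative, and we ignore those constants below.

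*Part a).* By Proposition 2, the curvature of $\sum_if_i$ is at least

$$\frac h{1-h}-\frac h{1+h}-mC\delta,$$

which is positive for small $\delta$.

*Part b).* Since $L<1$, stationary points of (1) correspond bijectively to those of $\Phi$. We have

$$m\Phi=\sum_i\tilde F_i+\tfrac h2\|y\|^2+m\Omega.$$

The gradient of $\Omega$ is a nonnegative multiple of $w$, so (6) excludes stationary points with $0<\|w\|\le R$. For $\|w\|\ge R$,

$$\langle\nabla\Phi(w),w\rangle\ge(2h-C\delta)\|w\|^2>0.$$

The origin is thus the only stationary point. By coercivity, it is the global minimizer.

*Part c).* Near the origin, $m\Phi=\Psi$. Apply Propositions 1 and 3. ∎

### E. Proof of Theorem 2

Write $w=(x,z,y)$ with $x,z\in\mathbb R^\ell$, and fix $h\in(0,1)$. Use Lemma 1 with $k=1$. For link $j$, let $\psi_j$ be the polynomial from Lemma 2, and let $S_j(x)$ be the minimizing $s$ in (4), padded with zeros. The value in (4) is

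$$V_j(x)=(\delta x_{j+1}-\sigma(\delta x_j))^2.$$

Let $\zeta$ be a client's copy of $z_j$, and put $Z_\pm(\zeta)=\zeta+h(\zeta\pm1)$. Assign link $j$ to two clients with losses

$$f_{j,\pm}(\xi,\zeta,s)=\psi_j\big(\xi,(Z_\pm(\zeta)\mp1)s\big)-\tfrac12\|s\|^2+\tfrac h2(\zeta\pm1)^2.$$

These have degree at most $4d$. One further client has loss $\frac h2\|y\|^2$, and the rest have loss zero.

At $y=0$, the substitution $s'=(Z_\pm(\zeta)\mp1)s$ separates the local problem into (4) and a quadratic problem in $\zeta$. The latter is solved by $Z_\pm(\zeta)=z_j$. With $h'=h/(1+h)$, we obtain, for small $(x,z)$,

$$F_{j,\pm}(x,z,0)=V_j(x)+\tfrac{h'}2(z_j\pm1)^2,\qquad\nabla_yF_{j,\pm}(x,z,0)=-\frac{S_j(x)}{z_j\mp1}.$$

At the personalized model corresponding to $w=0$, the Hessian of $f_{j,\pm}$ is $\operatorname{diag}(0,h,0)+O(\delta)$. The local problems are therefore locally strongly convex.

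Set $\gamma_j=\alpha_{j,+}+\alpha_{j,-}$ and $z_j^*=(\alpha_{j,-}-\alpha_{j,+})/\gamma_j$. Summing over the clients gives

$$\Phi(x,z,0)=\text{const}+\sum_j\gamma_j\Big[V_j(x)+\tfrac{h'}2(z_j-z_j^*)^2\Big],$$

$$\nabla_y\Phi(x,z,0)=\sum_j\gamma_j\frac{z_j-z_j^*}{1-z_j^2}\,S_j(x).$$

Thus $(z^*,0)$ is critical in $(z,y)$ for every small $x$. For equal weights, $z^*=0$, and the Hessian in $(z,y)$ at the origin is $\frac1m\operatorname{diag}(2h'I,h'I)+O(\delta)$. Fix $\delta$ so that this is positive definite. By continuity, the Hessian in $(z,y)$ at $(0,z^*,0)$ remains positive definite for nearby weights.

Eliminating $(z,y)$ leaves a constant plus $\sum_j\gamma_jV_j(x)$. Propositions 1 and 3 complete the proof. ∎

## Appendix B. Upper Bound

### A. Some Useful Properties

We use the following standard facts about complex algebraic varieties; see [21], [22].

- A square polynomial system has at most as many isolated solutions as the product of its degrees.
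- Normalization is a finite map, and a normal variety is smooth outside a set of codimension at least two.
- On a normal variety, a holomorphic function extends across an analytic set of codimension at least two.
- A dominant morphism of irreducible varieties is a submersion on a dense Zariski-open set, and its general fiber has the expected pure dimension.

Consider the set

$$\{(w,\Theta)\in\mathbb C^{n(m+1)}:\ \theta_i+\nabla f_i(\theta_i)=w,\ \det(I+\nabla^2f_i(\theta_i))\ne0\ \text{ for all }i\}.$$

It contains every regular stationary point. By the implicit function theorem, it is smooth of dimension $n$, with $w$ as local coordinates. It suffices to treat one of its finitely many irreducible components, say $Y$.

On $Y$, put $g_i=w-\theta_i$ and $F_i=f_i(\theta_i)+\frac12g_i^\top g_i$. Then $\nabla_wF_i=g_i$. On $X=Y\times\mathbb C^m$, define

$$\Phi=\sum_i\alpha_iF_i,\qquad G=\nabla_w\Phi=\sum_i\alpha_ig_i.$$

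If $G\equiv0$, there is nothing to prove. Otherwise, consider the map $[G_1:\dots:G_n]$ on $\{G\ne0\}$. Let $\tilde X$ be the normalization of the closure of its graph in $X\times\mathbb P^{n-1}$. The projection $\tilde X\to X$ is proper and is an isomorphism over $\{G\ne0\}$.

On the chart where the $l$-th projective coordinate is nonzero, all ratios $G_{l'}/G_l$ are regular. The preimage $\mathcal E$ of $\{G=0\}$ is given there by $G_l=0$, so it has pure codimension one. The *multiplicity* of a component of $\mathcal E$ is the least vanishing order of the coordinates of $G$ along it. We call a component *dominant* if its projection to $\mathbb C^m$ has dense image.

Set $\kappa=\min\{m,n\}$ and $B=(8(D-1)^2)^{n\kappa}$.

**Lemma 3.** *Every dominant component $\mathcal E_0$ has multiplicity $b\le B$.*

*Proof.* Renumber the coordinates so that $G_1$ vanishes to order $b$ along $\mathcal E_0$.

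*A first set of clients.* Let $e\le\kappa$ be the rank of the matrix $(g_1,\dots,g_m)$ over the function field of $Y$. Among its nonzero $e\times e$ minors, choose one, $\Delta$, of least vanishing order along $\mathcal E_0$. Let $I$ be its set of columns. By Cramer's rule,

$$g_j=\sum_{i\in I}c_{ji}g_i\qquad(j\notin I),\tag{7}$$

where the $c_{ji}$ are rational functions on $Y$ with no pole along $\mathcal E_0$. Hence

$$G=\sum_{i\in I}\beta_ig_i,\qquad\beta_i=\alpha_i+\sum_{j\notin I}\alpha_jc_{ji}.\tag{8}$$

*A second set of clients.* The map $(w,\alpha,[G])$ has finite fibers on $\tilde X$. So the coordinates of $w$ and $\alpha$, together with the ratios $G_l/G_1$, have transcendence degree $n+m-1$ on $\mathcal E_0$. By (8), each $\alpha_i$ with $i\in I$ is a polynomial in $\beta$, $c$ and $\alpha_{I^c}$.

By dominance, the $m-e$ coordinates of $\alpha_{I^c}$ are algebraically independent on $\mathcal E_0$. We can therefore complete them to a transcendence basis by a tuple $\eta$ of $n+e-1$ functions chosen from

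$$w_l,\qquad\beta_i,\qquad G_l/G_1,\qquad c_{ji}.$$

Here $w_l$ denotes a coordinate of $w$. At most $n$ entries of $\eta$ are of the last kind, because $\dim Y=n$. Let $I'$ be the set of clients $j$ that occur in those entries. Then $|I'|\le\kappa$.

*Producing $b$ points.* Near a general point of $\mathcal E_0$, there are holomorphic coordinates $(t,\eta,\alpha_{I^c})$ on $\tilde X$ with $G_1=t^b$. Shrink this chart so that its image in $X$ lies in a product neighborhood on which $(w,\alpha)$ is injective. Choose general values $(t_0,\eta^0,\alpha^0_{I^c})$ with $t_0\ne0$, and consider the $b$ points

$$(\omega t_0,\eta^0,\alpha^0_{I^c}),\qquad\omega^b=1.$$

They lie outside $\mathcal E$, so they are distinct points of $X$. By the general choice, $\Delta\ne0$ at each of them. By (8), they have distinct pairs $(w,\beta)$.

*Counting the points.* Take as unknowns $w$, $\beta$, the $\theta_i$ for $i\in I\cup I'$, and the $c_{ji}$ for $j\in I'$ and $i\in I$. Write $g_i=w-\theta_i$ and $G=\sum_{i\in I}\beta_ig_i$. Each of the $b$ points solves the following square system:

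1. the $n|I\cup I'|$ equations $\theta_i+\nabla f_i(\theta_i)=w$, of degree at most $D-1$;
2. the $e|I'|$ equations (7) for $j\in I'$ in the rows of $\Delta$, of degree at most 2;
3. the $n+e$ equations $G_1=t_0^b$ and $\eta=\eta^0$, of degree at most 2 after each denominator $G_1$ is replaced by $t_0^b$.

These solutions are isolated. Indeed, near each of them, the first two groups determine the $\theta_i$ and $c_{ji}$ as the given holomorphic functions of $w$. Keeping $\alpha_{I^c}=\alpha^0_{I^c}$ and solving (8) for $\alpha_I$, a nearby solution gives a nearby point of $X$. That point has the same $(t^b,\eta,\alpha_{I^c})$, so it is the same point.

Bézout's inequality now gives

$$b\le(D-1)^{2n\kappa}\,2^{\kappa^2+n+\kappa}\le B.\qquad∎$$

### B. Proof of Theorem 3

Call a point of $\mathcal E$ *good* if $\tilde X$ and the reduced variety $\mathcal E$ are smooth there, and $\alpha|_{\mathcal E}$ is a submersion there. On a dominant component, the other points lie in a closed set of dimension at most $n+m-2$.

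Hence, for $\alpha^0$ outside a proper algebraic subset of $\mathbb C^m$, the fiber $Z=\tilde X\cap\{\alpha=\alpha^0\}$ has three properties:

- it has pure dimension $n$;
- it meets only dominant components of $\mathcal E$;
- every point of $Z\cap\mathcal E$ is good, outside a closed set of dimension at most $n-2$, which is empty when $n=1$.

Fix such an $\alpha^0$ and a point $o\in Y$ with $G(o,\alpha^0)=0$. The regular function $\Phi(\cdot,\alpha^0)$ has finitely many critical values. So there is a neighborhood $U$ of $o$ in which all its critical points have the same value $\Phi^*$.

On the part of $Z$ over $U$ in the $l$-th chart, consider

$$H_l=\frac{(\Phi-\Phi^*)^B}{G_l^{B+1}}.$$

This function is holomorphic off $\mathcal E$. At a good point, choose coordinates $(t,v,\alpha)$ with $\mathcal E=\{t=0\}$. Then $G_l$ is $t^b$ times a unit, and $b\le B$ by Lemma 3. With $\alpha$ fixed,

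$$\partial_t\Phi=G^\top\partial_tw$$

is divisible by $t^b$. On $Z$, we have $\Phi=\Phi^*$ at $t=0$, so $\Phi-\Phi^*$ is divisible by $t^{b+1}$. Since $(b+1)B\ge b(B+1)$, the function $H_l$ is holomorphic at every good point.

The remaining points have codimension at least two in $Z$. Thus $H_l$ extends holomorphically on the normalization of $Z$, and is therefore locally bounded on $Z$. Because $\tilde X\to X$ is proper, finitely many of these local bounds cover the preimage of a compact neighborhood of $o$. On that neighborhood,

$$|\Phi-\Phi^*|^B\le C\|\nabla_w\Phi\|^{B+1}.$$

Restricting to real points and using Proposition 1, we find that the order is at most $B+1\le(3D)^{2n\kappa}$.

The real weights for which this bound fails form a null set. This set is a cone, since scaling the weights does not change the order. It is therefore also null in the simplex. ∎

### C. Proof of Corollary 1

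For a), take

$$k=1,\qquad d=\lfloor D/4\rfloor,\qquad q=\lfloor n/8\rfloor,\qquad\ell=\min\{\lfloor(m-2)/2\rfloor,\lfloor n/4\rfloor\}.$$

These satisfy the hypotheses of Theorems 1 and 2. Moreover, $d\ge D^{1/4}$, $q\ge n/12$ and $\ell\ge\min\{m,n\}/5$, which gives both lower bounds. The upper bounds are Theorem 3 and (2) with $M=n(m+1)$.

For b), apply Theorem 1 with $d=2$, $q=0$, $\ell=n-4$ and $k=\lfloor(m-2)/(2\ell)\rfloor\ge2$. ∎

## Appendix C. Convergence Rate

We prove Theorem 4. Subtract a constant so that $f^*=0$. Let $E^t=\mathcal L^t$, and let $x^t$ be the first coordinate of $w^t$. The symbol $\Delta$ now denotes the change in round $t$.

*Descent.* The following computation is that of [1, Lemmas 1, 3 and 4], specialized to exact local solves. The updates preserve the identity $\pi_i=(\theta_i-w_i)/m$. Since (5) implies $r>2$,

$$E^t=f(\Theta^t,w^t)+\frac{r-1}{2m}\sum_i\|w_i^t-w^t\|^2\ge\Phi(w^t)\ge0.\tag{9}$$

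Adding the effects of the three minimizations and the multiplier step gives

$$E^t-E^{t+1}\ge\frac r2\|\Delta w\|^2+\frac1m\sum_i\Big[\frac{1-L}2\|\Delta\theta_i\|^2+\frac{1+r}2\|\Delta w_i\|^2-\frac1r\|\Delta\theta_i-\Delta w_i\|^2\Big].$$

By Cauchy–Schwarz and (5), the bracket is a positive definite form. Put $\Gamma^t=\sum_i(\|\Delta\theta_i\|^2+\|\Delta w_i\|^2)$. For some $a>0$ and every selection of clients,

$$E^t-E^{t+1}\ge a(\|\Delta w\|^2+\Gamma^t).\tag{10}$$

Summing (10) and applying Cauchy–Schwarz yields, for $T>t$,

$$|x^T-x^t|^2\le(T-t)E^t/a.\tag{11}$$

*Part a).* Near the origin, $\Phi$ is strongly convex in all coordinates but the first. Let $\hat w(x)$ minimize it locally among points with first coordinate $x$. By Proposition 3,

$$c|x|^N\le\Phi(\hat w(x))\le C_0|x|^N,\qquad\|\nabla\Phi(\hat w(x))\|=O(|x|^{N-1}),\tag{12}$$

with $N\ge4$. Start from $w_i^0=\hat w(x)$ and $\theta_i^0=\operatorname{prox}_{f_i}(\hat w(x))$. Then $w^0=\hat w(x)-\nabla\Phi(\hat w(x))/r$, so $x^0=x(1+o(1))$. Since $w^0$ minimizes $\mathcal L$,

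$$E^0\le\Phi(\hat w(x))\le C_0|x|^N.$$

Take $x=3\varepsilon$. Reaching $\|w^T\|\le\varepsilon$ requires $|x^T-x^0|\ge\varepsilon$, so (11) gives $T\ge c\,\varepsilon^{2-N}$.

*Part b).* Under full participation, the updates give

$$r(w_i^{t+1}-w^t)=\Delta\theta_i-\Delta w_i,\qquad\theta_i^{t+1}=\operatorname{prox}_{f_i}(w_i^t).$$

The proximal maps are Lipschitz. Hence $\|w_i^t-w^t\|^2$ and $\|\theta_i^t-\operatorname{prox}_{f_i}(w^t)\|^2$ are at most $C\Gamma^t$. The server step also gives

$$w^t-\frac1m\sum_i\theta_i^t=(1-r)\Big(w^t-\frac1m\sum_iw_i^t\Big).$$

Together with (9), these facts imply $\|\nabla\Phi(w^t)\|^2\le C\Gamma^t$ and $E^t\le\Phi(w^t)+C\Gamma^t$.

Suppose that $E^0<E_*$, where $E_*$ is small. Since $\Phi$ is coercive and vanishes only at the origin, (9) and (10) keep every $w^t$ in a small neighborhood of the origin. There, strong convexity in the other coordinates gives

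$$\Phi(w^t)\le C_0|x^t|^N+C\|\nabla\Phi(w^t)\|^2.$$

Using (10), we obtain a constant $C_1\ge1$ such that

$$E^t\le C_0|x^t|^N+C_1(E^t-E^{t+1}).\tag{13}$$

Consider the initializations with $E^0<\min\{E_*,2C_0|x^0|^N\}$. They form an open set, which is nonempty by the construction in part a). We claim that

$$E^t\le2C_0|x^t|^N\qquad\text{for all }t.\tag{14}$$

If (14) holds at time $t$, then (13) gives

$$E^{t+1}\le2C_0\Big(1-\frac1{2C_1}\Big)|x^t|^N.$$

By (11), $|x^{t+1}-x^t|\le C|x^t|^{N/2}$. As $N>2$, taking $E_*$ small enough ensures that $|x^{t+1}|^N\ge(1-\frac1{2C_1})|x^t|^N$. This proves (14) by induction. It also shows that $|x^{t+1}|\ge|x^t|/2>0$.

Now fix $T\ge1$. If $|x^T|\ge|x^0|/2$, the bound $|x^T|\ge c\,T^{-1/(N-2)}$ is immediate. Otherwise, let $t<T$ be the last time at which $|x^t|\ge2|x^T|$. Then $|x^t|<4|x^T|$, and (11) and (14) give

$$|x^T|^2\le|x^T-x^t|^2\le\frac{2C_0T}{a}\,(4|x^T|)^N.$$

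In both cases, $\|w^T\|\ge|x^T|\ge c\,T^{-1/(N-2)}$. Finally, (9) and (12) give $E^T\ge c|x^T|^N\ge c\,T^{-N/(N-2)}$. ∎
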